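# Characterizing Ordered Weighted Averages by Incentives in Facility Location Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a facility location game on a line, averaging the reports invites manipulation. We ask how often an average can nevertheless be used. The *truthful share* of a location rule is the largest probability with which a unanimous, group-strategyproof randomized mechanism can output the rule's location at every profile, when agents minimize expected distance.

For anonymous, monotone, shift- and scale-invariant rules, we prove a trichotomy. Order statistics have share 1. Every other ordered weighted average (OWA), possibly clipped between two order statistics, has share exactly 1/2. All remaining rules have share below 1/2. Clipping is excluded if the rule is differentiable at profiles without ties or satisfies individual fair share. This characterizes OWAs by an incentive property, as asked by Yoshida, Kimura, Todo, and Yokoo.

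We also show that, for every objective that is an OWA of the agents' costs with larger weights on larger costs, one of the resulting mechanisms is a 3/2-approximation.

## 1 Introduction

**Table 1.** Classification of anonymous, monotone, shift- and scale-invariant rules by their truthful share $\tau$. IFS stands for individual fair share and P for proportionality.

| | All rules (Theorem 4) | IFS rules (Corollary 9) | P rules (Corollary 9) |
|---|---|---|---|
| $\tau=1$ | order statistics | none | none |
| $1/2<\tau<1$ | none | none | none |
| $\tau=1/2$ | all other clipped OWAs | OWAs with $w_1,w_n\ge 1/n$ | the standard average |
| $\tau<1/2$ | all the rest | all the rest | all the rest |

Many joint decisions come down to choosing one number, such as a score, a budget, or a position on a street. Facility location games model such decisions. Each of $n$ agents reports a point on a line, and a mechanism chooses a point that every agent wants close to her own. Moulin [10] showed that, among deterministic mechanisms, truthful reporting leads to medians.

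In practice, committees often take averages. The standard average, the Olympic average, and the midpoint of the extreme reports all belong to Yager's class of *ordered weighted averages* (OWAs) [14]. Yoshida, Kimura, Todo, and Yokoo [15] examined their incentives, with largely negative findings. Only the order statistics are strategy-proof, and every OWA that guarantees individual fair share is obviously manipulable. They closed by asking whether some incentive property characterizes OWAs, in the way strategy-proofness characterizes generalized medians.

We give such a property. A planner who favors a rule $f$ may be unable to use it always. She can still try to use it with probability $p$, and spend the remaining probability on deterring manipulation. We call the largest feasible $p$ the *truthful share* of $f$. The planner may use any unanimous, group-strategyproof mechanism. It need not be anonymous, continuous, or invariant, and its probabilities may depend on the reports in any way.

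Our first and main result is the classification in Table 1. It concerns rules that are anonymous, monotone, and independent of the origin and unit of measurement. No such rule has a share strictly between $1/2$ and $1$. The rules with share at least $1/2$ are exactly the OWAs, possibly clipped between two order statistics. No linearity is assumed, so the rank weights come from the incentive constraints. On the real line, these constraints also determine the whole lottery wherever the rule does not select a report.

Our second group of results concerns fairness. Among the rules above that satisfy individual fair share, the largest truthful share is attained by the OWAs and by nothing else. Thus the fair OWAs, although obviously manipulable when used alone, are the fair rules that can be used most often. We also give a group-strategyproof 3/2-approximation for every OWA of costs with larger weights on larger costs. On the real line, this ratio is optimal whenever only the largest $\lfloor n/2\rfloor$ costs carry weight.

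Section 2 discusses earlier work and Section 3 sets up the model. Section 4 constructs the mechanisms, and Section 5 proves the characterization. Section 6 treats fairness, and Section 7 discusses limitations and open questions.

## 2 Literature Review

OWAs were introduced by Yager [14]. Their classical characterizations use algebraic axioms, such as additivity on profiles that are ordered alike; see Marichal [9]. Yoshida et al. [15] determined which OWAs are strategy-proof, not obviously manipulable, or fair in the senses of Aziz et al. [1]. We know of no earlier characterization of OWAs by incentives.

Deterministic strategy-proof mechanisms on the line were characterized by Moulin [10] and by Border and Jordan [3]. Ehlers et al. [5] treated lotteries compared by stochastic dominance. For agents who minimize expected distance, Tang et al. [13] showed that unanimous, translation-invariant, group-strategyproof mechanisms in strictly convex spaces of dimension at least two randomize between two fixed agents' reports and the segment joining them. The line admits many more mechanisms.

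The probability $1/2$ has appeared in several constructions. The left-right-middle mechanism of Procaccia and Tennenholtz [12] selects the midpoint with probability $1/2$. The closest work to ours is by Feldman and Wilf [7]. Their strategy-proof *parameterized boomerang* mechanisms include the unclipped lotteries of Section 4, so that construction is theirs.

Two special cases of an upper bound are also known. Aziz et al. [2] showed that mixing the standard average with a uniformly random rank is strategy-proof exactly when the average has probability at most $1/2$. Feigenbaum et al. [6] obtained a bound of $1/2$ for invariant two-agent mechanisms. Our contribution is the converse to the construction, for every $n$ and against all unanimous, group-strategyproof mechanisms.

Objectives between total and maximum cost have mostly been studied through $L_p$ norms [4, 6, 7, 8]. OWAs of costs are the *ordered median* objectives of location science [11]. Section 6 extends the ratio 3/2 of [12] from the maximum cost to all convex objectives of this kind.

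## 3 Model

There are $n\ge2$ agents, and the set of locations $A$ is either $[0,1]$ or $\mathbb R$. The entries of a profile $x$ in ascending order are $x_{(1)}\le\dots\le x_{(n)}$. A *cluster* is the set of all agents at one reported location. We write $x\wedge t$ and $x\vee t$ for the coordinatewise minimum and maximum of $x$ with a number $t$.

**Definition 1 (Rule).** A *rule* is a function $f:\mathbb R^n\to\mathbb R$ that is

- *anonymous*: permuting the reports does not change $f$;
- *monotone*: $f$ is nondecreasing in each report;
- *invariant*: $f(\alpha x+\beta\mathbf 1)=\alpha f(x)+\beta$ for all $\alpha>0$ and $\beta\in\mathbb R$.

Every rule satisfies $x_{(1)}\le f(x)\le x_{(n)}$ and is 1-Lipschitz in the maximum norm. In particular, it is continuous.

**Definition 2 (Clipped OWA).** The OWA with weights $w_1,\dots,w_n\ge0$ summing to one is $g(x)=\sum_j w_jx_{(j)}$. A *clipped OWA* is a rule
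$$f(x)=\operatorname{med}\bigl(x_{(l)},\,g(x),\,x_{(r)}\bigr),\qquad 1\le l\le r\le n .$$

Taking $l=1$ and $r=n$ gives the OWAs. Taking $l=r$ gives the order statistics.

### 3.1 Incentive Properties

A *mechanism* $\mu$ assigns to each $x\in A^n$ a lottery $\mu_x$ on $A$ with finite mean. For $Y\sim\mu_x$, let
$$m(x)=\mathbb E\,Y,\qquad C_x(t)=\mathbb E\,|Y-t| .$$
Thus $C_x(t)$ is the cost of an agent whose true location is $t$. The function $C_x$ is convex and 1-Lipschitz, and $C_x(t)\ge|t-m(x)|$. Its right derivative is $2\Pr[Y\le t]-1$, so $C_x$ determines $\mu_x$.

**Definition 3 (Admissibility).** A mechanism is *group-strategyproof* (GSP) if no nonempty coalition can change its reports so that every member's cost strictly decreases. It is *strategy-proof* (SP) if this holds for single agents. It is *unanimous* if it selects $t$ surely when everyone reports $t$. We call a unanimous GSP mechanism *admissible*.

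**Definition 4 (Truthful Share).** A mechanism *follows $f$ with probability $p$* if $\mu_x(\{f(x)\})\ge p$ for every $x\in A^n$. The *truthful share* $\tau(f)$ is the supremum of the values $p$ for which some admissible mechanism does so.

### 3.2 Fairness Properties

The following two properties [1] refer to profiles in $[0,1]^n$.

**Definition 5.** A rule satisfies *individual fair share* (IFS) if $|x_j-f(x)|\le1-1/n$ for every profile $x$ and agent $j$. It satisfies *proportionality* (P) if it returns the standard average on $\{0,1\}^n$.

## 4 Warm-Up: OWA Lotteries

Fix weights $w$ with OWA $g$. Let $\nu_x$ be the lottery that selects $x_{(j)}$ with probability $w_j$, and put
$$L_x(t)=\sum_jw_j(t-x_{(j)})^+=t-g(x\wedge t),\qquad R_x(t)=\sum_jw_j(x_{(j)}-t)^+=g(x\vee t)-t .$$
Then $R_x(t)-L_x(t)=g(x)-t$. The *OWA lottery* is $\mu^w_x=\frac12\delta_{g(x)}+\frac12\nu_x$, where $\delta_t$ is the point mass at $t$. Its cost at $t$ is
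$$\max\{L_x(t),R_x(t)\}=\begin{cases}R_x(t)&\text{if }t\le g(x),\\ L_x(t)&\text{if }t\ge g(x).\end{cases}\tag{1}$$

The OWA lottery is SP by [7]. We show that it also resists coalitions, even after clipping.

**Proposition 1.** *For every clipped OWA $f$ with weights $w$, the mechanism $\frac12\delta_{f(x)}+\frac12\nu_x$ is admissible.*

*Proof.* Unanimity is clear. Suppose a coalition changes $x$ to $x'$, and let $\alpha\le\beta$ be its extreme true locations. Then $x'\vee\beta\ge x\vee\beta$ and $x'\wedge\alpha\le x\wedge\alpha$. Hence $R_{x'}(\beta)\ge R_x(\beta)$ and $L_{x'}(\alpha)\ge L_x(\alpha)$. Moreover, an order statistic of $x$ that exceeds $\beta$ cannot decrease. We have
$$C_x(\alpha)+C_x(\beta)=\beta-\alpha+\operatorname{dist}(f(x),[\alpha,\beta])+L_x(\alpha)+R_x(\beta),$$
and likewise for $x'$. So both extreme members can gain only if $f$ moves closer to $[\alpha,\beta]$. By symmetry, assume $f(x)>\beta$ and $f(x')<f(x)$.

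Then $x'_{(r)}\ge x_{(r)}\ge f(x)>f(x')$, which gives $f(x')\ge g(x')$. Also $f(x)\le g(x)$, since otherwise $f(x)=x_{(l)}\le x'_{(l)}\le f(x')$. Therefore
$$2C_{x'}(\beta)\ge f(x')-g(x')+2R_{x'}(\beta)\ge f(x)-g(x)+2R_x(\beta)=2C_x(\beta),$$
and the member at $\beta$ does not gain. ∎

We next record some basic facts. Parts (a) and (c) have analogues in [13].

**Lemma 2.** *Let $\mu$ be admissible.*

*(a) The lottery $\mu_x$ is supported on $[x_{(1)},x_{(n)}]$. Hence $C_x(t)=|t-m(x)|$ for $t\le x_{(1)}$ and for $t\ge x_{(n)}$.*

*(b) If $x'$ differs from $x$ only in the reports of agents located at $t$ in $x$, then $C_x(t)\le C_{x'}(t)$.*

*(c) If a group reports a common location $s$ weakly above all other reports, then $m$ is nondecreasing and 2-Lipschitz in $s$. The same holds weakly below all other reports.*

*Proof.* (a) Otherwise $C_x(x_j)+C_x(x_{j'})>|x_j-x_{j'}|$ for all agents $j,j'$. The open intervals with centers $x_j$ and radii $C_x(x_j)$ then meet pairwise, so they share a point $z\in[x_{(1)},x_{(n)}]$. Everyone gains by reporting $z$.

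(b) All deviating agents have the same cost function, so this is a case of GSP.

(c) Index the profiles by $s<s'$. By (a) and (b), $s'-m(s')\le s'-m(s)$ and
$$s-m(s)\le C_{s'}(s)\le s'-m(s')+(s'-s).$$
The other case is symmetric. ∎

**Lemma 3.** *The supremum defining $\tau(f)$ is attained, and it is the same for $A=[0,1]$ and $A=\mathbb R$.*

*Proof.* By Lemma 2(a), an admissible mechanism on $\mathbb R$ restricts to one on $[0,1]$. Conversely, take admissible mechanisms on $[0,1]$ that follow $f$ with probabilities $p_k\to p$. Rescale the $k$-th to $[-k,k]$. By invariance, it still follows $f$ with probability $p_k$.

For each $x\in\mathbb R^n$, take the weak limit of these lotteries along one fixed free ultrafilter. The limit exists because the lotteries live on $[x_{(1)},x_{(n)}]$. It has mass at least $p$ on the closed set $\{f(x)\}$, and the limit mechanism is unanimous. Costs converge, so a profitable joint deviation in the limit would already be profitable for some $k$. ∎

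## 5 Rules with Truthful Share One Half

We now show that Proposition 1 covers every rule that can be followed half of the time.

**Theorem 4.** *Let $f$ be a rule, that is, anonymous, monotone, and invariant.*

1. *$\tau(f)>1/2$ if and only if $f$ is an order statistic. In that case $\tau(f)=1$.*
2. *$\tau(f)\ge1/2$ if and only if $f$ is a clipped OWA.*
3. *If an admissible mechanism $\mu$ on $\mathbb R$ follows $f$ with probability $1/2$, then $f$ is a clipped OWA with weights $w$ such that $\mu_x=\mu^w_x$ whenever $f(x)$ is not a report.*

The if directions follow from Proposition 1. For the order statistic $x_{(l)}$, take $l=r$ and $w_l=1$. For the remaining claims, Lemma 3 lets us fix an admissible mechanism $\mu$ on $\mathbb R$ that follows $f$ with probability $1/2$. The hypotheses are preserved by reflecting the line, so every statement below has a *mirror image*.

Let $W_j$ be the value of $f$ when $j$ agents report $0$ and the others report $1$. Then $1=W_0\ge\dots\ge W_n=0$. Let $l$ be the first index with $W_l<1$, and $r$ the first with $W_r=0$. Comparing $x$ with two-cluster profiles by monotonicity gives
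$$x_{(l)}\le f(x)\le x_{(r)}.\tag{2}$$
If $l=r$, then $f$ is an order statistic and we are done. Otherwise, call $i\in\{l,\dots,r-1\}$ *active*. Until Section 5.4, fix an active $i$ and write $W=W_i\in(0,1)$.

The proof determines the lottery on two clusters, extracts weights from three clusters, and then proceeds by induction. Finally, we show that the weights do not depend on $i$.

### 5.1 Two Clusters

**Lemma 5.** *If $i$ agents report $a$ and the others report $b>a$, the lottery is*
$$\tfrac{1-W}2\,\delta_a+\tfrac12\,\delta_{a+W(b-a)}+\tfrac W2\,\delta_b .$$

*Proof.* Fix the two groups and put $d=b-a$. Then $f=a+Wd$. Write the lottery as $\frac12\delta_f+\frac12\pi$, where $\pi$ has mean $a+qd$. Let $u(a,b)=m-f=(q-W)d/2$.

For $t\in[f,b)$, the upper group at $t$ could report $b$. Lemma 2(b) and convexity give
$$m(a,b)-m(a,t)\le\mathbb E_\pi(Y-t)^+\le q(b-t).\tag{3}$$
Take $t=b-\varepsilon d$ with $\varepsilon=(1-W)/2$. Then (3) reads $u(a,a+(1-\varepsilon)d)\ge(1-2\varepsilon)\,u(a,a+d)$. Iterating,
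$$u(a,a+d)\ge(1-2\varepsilon)^k\,u\bigl(a,a+(1-\varepsilon)^{-k}d\bigr)\ge-d\Bigl(\frac{1-2\varepsilon}{1-\varepsilon}\Bigr)^k\longrightarrow0 .$$
So $u\ge0$, and the mirror image gives $u\le0$. Hence $q=W$ and (3) is an equality. Its second inequality is strict unless $\pi$ is supported on $\{a,b\}$. ∎

The mass at $f$ is exactly $1/2$, which proves part 1 of the theorem.

### 5.2 Three Clusters

Fix $j$ with $i<j<n$, and fix three groups of sizes $i$, $j-i$, and $n-j$. Write $(a,b,c)$ for the profile in which they report $a<b<c$. Let $\rho=(c-b)/(b-a)$, and define $\eta$ and $q$ by
$$f=a+W(b-a)+\eta(\rho)(c-b),\qquad m=a+W(b-a)+q(a,b,c)(c-b).$$
By invariance, $\eta$ depends only on $\rho$. Monotonicity gives $0\le\eta\le W$, and Lemmas 2(c) and 5 give $0\le q\le2$.

**Lemma 6.** *The limit $V_j=\lim_{\rho\to0}\eta(\rho)$ exists. Moreover, $q(a,b,c)=V_j$ whenever $a+W(b-a)+V_j(c-b)<b$.*

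*Proof.* Let $D$ be the set of profiles $x=(a,b,c)$ with $m(x)<b$.

*Step 1: the middle group's cost on $D$.* For any $t>a$, the upper cluster of $(a,t,t)$ could report as in $x$. Hence $C_x(t)\ge(1-W)(t-a)$.

Equality holds at $t=b$. Indeed, by Lemma 5, a profile $(a,z,z)$ with $z\ge b$ and mean at most $b$ gives an agent at $b$ the cost $(1-W)(b-a)$. If $z=c$ qualifies, the middle group alone can produce this profile. Otherwise, choose $z\in(b,c)$ with mean exactly $b$. The top group gains when both upper groups report $z$, so the middle group cannot gain.

Thus $1-W$ is a subgradient of $C_x$ at $b$, which means
$$\Pr[Y<b]\le1-W/2,\qquad\Pr[Y>b]\le W/2 .$$
The identity $C_x(b)=b-m+2\,\mathbb E(Y-b)^+$ gives $2\,\mathbb E(Y-b)^+=q(x)(c-b)$. So $q(x)\le W$, and by convexity
$$C_x(t)\le t-m(x)+q(x)(c-t)\quad\text{for }t\in[b,c],\text{ with equality at }t=b.\tag{4}$$

*Step 2: the limit exists, and $q\le V_j$ on $D$.* Suppose $\rho<(1-W)/2$, so that $m<b$ and $f<b$. Write $\mu_x=\frac12\delta_f+\frac12\pi$. Step 1 gives $\pi([a,b))\le1-W$ and
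$$\mathbb E_\pi(b-Y)^+=C_x(b)-(m-f)=(1-W)(b-a)-(q-\eta)(c-b).$$
Together these imply $q\ge\eta$.

For $a<t\le a+W(b-a)$ we have $t\le f$, and the bottom group at $t$ could report $a$. Therefore
$$m(t,b,c)-m(a,b,c)\le\mathbb E_\pi(t-Y)^+\le\frac{t-a}{b-a}\,\mathbb E_\pi(b-Y)^+ ,$$
which rearranges to
$$q(t,b,c)\le q(a,b,c)-\frac{t-a}{b-a}\bigl(q(a,b,c)-\eta(\rho)\bigr).\tag{5}$$
In this range of $\rho$, then, $q$ increases weakly to a limit $q_\infty$ as $a\to-\infty$. Since $q\ge\eta$, we get $\limsup_{\rho\to0}\eta\le q_\infty$. Taking $t=a+W(b-a)$ in (5) gives $\liminf_{\rho\to0}\eta\ge q_\infty$. Hence $V_j=q_\infty$ exists, and $q\le V_j$ whenever $\rho<(1-W)/2$.

Now let $x\in D$ be arbitrary. The top group of $(a,b,t)$, with $t$ slightly above $b$, could report $c$. With (4), this gives $q(x)\le q(a,b,t)\le V_j$.

*Step 3: $q\ge V_j$ on $D$.* Suppose $q(x)=V_j-2\kappa$ with $\kappa>0$. Choose $b'\in(b,c)$ so close to $c$ that every $y=(a',b',c)$ with $a'\le a$ lies in $D$ and has $q(y)>q(x)+\kappa$. This is possible because $q\ge\eta$ for small $\rho$. At $a'=a$,
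$$m(y)-m(x)=(W-q(x))(b'-b)+(q(y)-q(x))(c-b')>0 .$$
Also, $m(y)$ is continuous in $a'$ and tends to $-\infty$ as $a'\to-\infty$. So we can choose $a'$ with $0<m(y)-m(x)<\kappa(c-b')$.

Let $y$ be the true profile, and let its two lower groups report $a$ and $b$. The bottom group gains because the mean falls. The middle group gains because, by (4),
$$C_x(b')\le b'-m(x)+q(x)(c-b')<b'-m(y)+q(y)(c-b')=C_y(b').$$
This contradicts GSP, so $q=V_j$ on $D$.

Finally, fix $a$ and $b$ and increase $c$ from $b$. The mean is continuous, and it equals $a+W(b-a)+V_j(c-b)$ while it is below $b$. So it cannot reach $b$ before this expression does. ∎

### 5.3 Any Number of Clusters

Put $V_0=1$, $V_i=W$, and $V_n=0$. For $0<j<i$, define $V_j$ by the mirror image of Lemma 6. That is, when groups of sizes $j$, $i-j$, and $n-i$ report $a<b<c$,
$$f=a+V_j(b-a)+W(c-b)+o(b-a)\quad\text{as }a\uparrow b .$$
The numbers $V_j$ depend only on $f$ and $i$, and monotonicity of $f$ gives $V_0\ge\dots\ge V_n$. Let $g$ be the OWA with weights $w_j=V_{j-1}-V_j$. The lowest $i$ ranks have total weight $1-W$, so
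$$(1-W)x_{(1)}+Wx_{(i+1)}\le g(x)\le(1-W)x_{(i)}+Wx_{(n)}.\tag{6}$$
Let $U=\{x: x_{(i)}<g(x)<x_{(i+1)}\}$.

**Proposition 7.** *For every $x\in U$, we have $f(x)=g(x)$ and $\mu_x=\mu^w_x$.*

*Proof.* We use induction on the number $k$ of clusters. Lemma 5 covers $k=2$, so let $k\ge3$. Call a profile *known* if it lies in $U$ and has fewer than $k$ clusters. At a known profile, $m=g$ and the costs are given by (1).

Let $x\in U$ have clusters at $t_1<\dots<t_k$. Let $\omega_1,\dots,\omega_k$ be the total weights of their ranks. A cluster is *left* if it is at or below $x_{(i)}$, and *right* otherwise.

**Step 1: three consequences of GSP.**

*(A) If $m(x)<x_{(i+1)}$ and $t<t_k$ is the location of a right cluster, then $C_x(t)\le L_x(t)$.*

For $z\in[t,t_k]$, let $x^z$ be the profile in which the cluster at $t$ and all agents above $z$ report $z$. It has fewer than $k$ clusters and satisfies $x^z\wedge t=x\wedge t$. Also $g(x^t)\le g(x)\le g(x^{t_k})$.

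If $g(x^{t_k})<x_{(i+1)}$, take $z=t_k$. Otherwise, choose $z$ with $\max\{m(x),g(x)\}<g(x^z)<x_{(i+1)}$. In both cases $x^z$ is known, and it gives the cluster at $t$ the cost $L_x(t)$. Any other deviator is at some $s>z$, and gains because $s-g(x^z)<s-m(x)$. So the cluster at $t$ cannot gain.

*(B) If $t\le y_{(n)}$ and $y\wedge t$ is known, then $C_y(t)\ge L_y(t)$.*

This is Lemma 2(b) with true profile $y\wedge t$.

*(C) Let $y\in U$ have a left second cluster, at $t$, and let $y\vee t$ be known. Let $y'$ be a known profile obtained by raising that cluster and lowering the top cluster, not below $t$. Then $m(y)<g(y')<g(y)$ is impossible.*

Otherwise, the top cluster gains from $y'$ because the mean rises. The second cluster gains too. By the mirror image of (B), its truthful cost is at least $R_y(t)=g(y)-t+L_y(t)$. Its new cost is $R_{y'}(t)=g(y')-t+L_y(t)$.

**Step 2: $m(x)=g(x)$.** For $k=3$, this is Lemma 6 or its mirror image. Let $k\ge4$.

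*Case 1: $\omega_k=0$.* The case $\omega_1=0$ is symmetric. Since $W>0$, the cluster at $t_{k-1}$ is right. The profile $x\wedge t_{k-1}$ is known and has the same value of $g$. So $m(x)\ge g(x)$ by Lemma 2(c). By (B) and the Lipschitz property, $C_x(s)\ge s-g(x)$ for all $s\le t_{k-1}$.

Suppose $m(x)>g(x)$. Choose $z<z'$ in $(x_{(i)},x_{(i+1)})$ such that $g'=(1-W)z+Wz'$ lies in $(g(x),m(x))$. Let all left agents report $z$, and let all right agents outside the top cluster report $z'$. The new profile is known and has mean $g'$. A left agent at $s$ now pays $g'-s<m(x)-s$. A right deviator at $s$ pays $s-g'<s-g(x)$. All deviators gain, a contradiction.

*Case 2: $\omega_1,\omega_k>0$.* By symmetry, suppose $m(x)<g(x)$. Move the two extreme clusters inward, keeping $g$ constant, until one meets its neighbor. This path stays in $U$: if an extreme cluster is alone on its side, (6) prevents it from reaching $g$. The final profile is known, and $m$ is continuous along the path by Lemma 2(c). Replacing $x$ by a point of the path, we may assume
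$$x_{(i)}<m(x)<g(x).$$

Suppose first that the top cluster is the only right cluster. Then $x\vee t_2$ is known, by (6). Raise the second cluster to $t_3$. Lowering the top cluster from $t_k$ to $t_{k-1}$ then takes $g$ from at least $g(x)$ to below $m(x)$. Stop at a profile $x'$ with $m(x)<g(x')<g(x)$. By (6), $x'$ is known, which contradicts (C).

Now suppose there are at least two right clusters. Let $b=(1-\theta)t_{k-1}+\theta t_k$, with $\theta<1$ close to one, and put
$$\gamma=(1-\theta)g(x)+\theta m(x)\in(m(x),g(x)).$$
By (A), $C_x(t_{k-1})\le t_{k-1}-g(x)+\omega_k(t_k-t_{k-1})$. Also $C_x(t_k)=t_k-m(x)$. Convexity gives
$$C_x(b)\le b-\gamma+\omega_k(t_k-b).\tag{7}$$

Construct $y$ from $x$ as follows. Move every right agent outside the top cluster to $b$. Move the bottom cluster to a point $z\le t_1$. If the second cluster is left and $\omega_2=0$, move it to $z$ as well. At $z=t_1$ we have $g(y)\ge g(x)$. Since $\omega_1>0$, we can therefore choose $z$ with $m(x)<g(y)<\gamma$.

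Then $y\in U$, and $y\wedge b$ is known when $\theta$ is close enough to one. By (B) and (7),
$$C_y(b)\ge b-g(y)+\omega_k(t_k-b)>C_x(b).$$
So, at the true profile $y$, the cluster at $b$ gains if the clusters at $z$ and $b$ report as in $x$. The cluster at $z$ must not gain, and hence
$$m(y)\le m(x)<g(y).$$

In particular, $y$ is not known, so it has $k$ clusters. By construction, $x$ then has exactly two right clusters, its second cluster is left, and $\omega_2>0$. For $\theta$ close to one, (6) shows that $y\vee t_2$ is known.

Obtain $y'$ from $y$ by lowering the top cluster to $b$ and raising the second cluster by slightly less than $\omega_k(t_k-b)/\omega_2$. For $\theta$ close to one, the second cluster stays below both $t_3$ and $m(x)$. Thus $y'$ is known and $m(y)\le m(x)<g(y')<g(y)$. This contradicts (C) and completes Step 2.

**Step 3: the lottery.** By Step 2, (A) and its mirror image apply to all $k$-cluster profiles in $U$. We show by induction on $j$, for all these profiles at once, that $C_x=R_x$ on $(-\infty,t_j]$ whenever cluster $j$ is left. For $j=1$, this follows from $m=g$.

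Assume the claim for $j$, and move cluster $j$ slightly right to $t$. The new profile lies in $U$, and the cluster's truthful cost there is $R_x(t)$. Lemma 2(b) gives $C_x(t)\ge R_x(t)$. Now $R_x$ is affine on $[t_j,t_{j+1}]$, while $C_x$ is convex and agrees with it at $t_j$. Hence $C_x\ge R_x$ on this whole interval. If cluster $j+1$ is left, the mirror image of (A) gives $C_x(t_{j+1})\le R_x(t_{j+1})$, so equality holds throughout the interval.

Together with the symmetric argument, this shows:

- $C_x=R_x$ on $(-\infty,x_{(i)}]$;
- $C_x=L_x$ on $[x_{(i+1)},\infty)$;
- $C_x\ge\max\{L_x,R_x\}$ on $G=(x_{(i)},x_{(i+1)})$.

On $G$, the slopes of $R_x$ and $L_x$ are $-W$ and $1-W$. So the slope of $C_x$ on $G$ stays in $[-W,1-W]$, and $\mu_x(G)\le1/2$. Outside $G$, the lottery has atoms only at reports.

Thus $f(x)$ is either a report or a point of $G$. In the latter case, its atom uses the entire available change of slope. This forces $C_x=\max\{L_x,R_x\}$, and hence $f(x)=g(x)$ and $\mu_x=\mu^w_x$.

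It remains to exclude the former case. The profiles in $U$ with a given ordered partition into clusters form a convex set. It is covered by two disjoint, relatively closed subsets: the one where $f=g$, and the one where $f$ is a report. It contains profiles arbitrarily close to a profile with $i$ zeros and $n-i$ ones, and for these $f$ is close to $W$ and is not a report. By connectedness, $f=g$ throughout. ∎

### 5.4 Proof of Theorem 4

Let $i$ and $i+1$ both be active. Denote their respective objects by $V,g,U$ and $V',g',U'$. We claim that $V=V'$.

We first show $V_j\le V'_j$ for $i<j<n$. Suppose $V_j>V'_j$. Let $x=(0,b,1)$ have groups of sizes $i$, $j-i$, and $n-j$, with $b$ so close to $1$ that $x\in U$. If the lowest $i+1$ agents report $z\in[0,b]$, the resulting profile $x^z$ has
$$g'(x^z)=z+W_{i+1}(b-z)+V'_j(1-b).$$
This is less than $g(x)=W_ib+V_j(1-b)$ at $z=0$, and greater at $z=b$. Choose $z\in(0,b)$ with
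$$0<g(x)-g'(x^z)<(V_j-V'_j)(1-b).$$
Then $x^z\in U'$, and Proposition 7 applies to both profiles. The agents at $0$ gain because the mean falls. The cost of the deviator at $b$ falls from $b-g(x)+V_j(1-b)$ to $b-g'(x^z)+V'_j(1-b)$. This contradicts GSP. The mirror image gives $V_j\le V'_j$ for $j\le i$ as well.

Since $g(x)=x_{(1)}+\sum_{j=1}^{n-1}V_j(x_{(j+1)}-x_{(j)})$, having $V\ne V'$ would imply $g<g'$ at all profiles without ties. Consider profiles with $x_{(i+1)}-x_{(i)}=1$, with $x_{(i+2)}-x_{(i+1)}=s$, and with all other consecutive gaps equal to a small $\varepsilon>0$. Choose $s$ so that $(g+g')/2=x_{(i+1)}$. As $\varepsilon\to0$, this $s$ tends to
$$\frac{2-W_i-V'_i}{V_{i+1}+W_{i+1}}>0 .$$
Since $W_i>0$ and $W_{i+1}<1$, for small $\varepsilon$ we get $x_{(i)}<g<x_{(i+1)}<g'<x_{(i+2)}$. Proposition 7 then gives both $f=g$ and $f=g'$, a contradiction. Hence all active indices share one OWA $g$.

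Now take a profile $x$ without ties at which $g(x)$ is not a report. Such profiles are dense, because $g$ has at least two positive weights.

- If $x_{(l)}<g(x)<x_{(r)}$, Proposition 7 gives $f(x)=g(x)$.
- If $g(x)>x_{(r)}$, note that $g(x\wedge x_{(r)})<x_{(r)}$ by (6) for $i=r-1$. So there are values $t\ge x_{(r)}$ for which $g(x\wedge t)$ is just below $x_{(r)}$. Proposition 7 and monotonicity give $f(x)\ge x_{(r)}$, and (2) gives equality.
- If $g(x)<x_{(l)}$, then symmetrically $f(x)=x_{(l)}$.

By continuity, $f=\operatorname{med}(x_{(l)},g,x_{(r)})$ everywhere, which proves part 2. If $f(x)$ is not a report, then $x$ lies in the set $U$ of some active index. Part 3 therefore follows from Proposition 7. ∎

A regularity condition removes the clipping and leaves exactly Yager's class, including the Olympic average.

**Corollary 8.** *A rule $f$ is an OWA if and only if $\tau(f)\ge1/2$ and $f$ is differentiable at every profile without ties.*

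*Proof.* Every OWA has both properties. Conversely, Theorem 4 makes $f$ piecewise linear, with finitely many pieces, on the open convex set $\{x_1<\dots<x_n\}$. Being differentiable there, it is linear there. Monotonicity and invariance make its coefficients nonnegative with sum one. Anonymity and continuity extend the formula to all profiles. ∎

**Example 1.** For $n\ge3$ and $1<s<\infty$, let $f(x)$ minimize $\sum_j|x_j-y|^s$ over $y$. This is a rule with $l=1$ and $r=n$, so its share is $1/2$ only if it is an OWA. It is differentiable at two-cluster profiles, which for an OWA forces equal weights. But
$$f(0,\dots,0,1)=\frac1{1+(n-1)^{1/(s-1)}}$$
equals $1/n$ only for $s=2$. Hence $\tau(f)<1/2$ for every $s\ne2$. Among $L_s$ norms with $1<s\le\infty$, the optimal location can thus be followed half of the time only for $s=2$ and $s=\infty$. These are the cases used in [7] and [12].

## 6 Fairness

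We first identify the fair rules that can be followed most often.

**Corollary 9.** *A rule satisfying IFS has share at most $1/2$, with equality if and only if it is an OWA with $w_1,w_n\ge1/n$. A rule satisfying P has share at most $1/2$, with equality if and only if it is the standard average.*

*Proof.* Either property gives $W_1\le1-1/n$ and $W_{n-1}\ge1/n$, so $l=1$ and $r=n$. By the proof of Theorem 4, the share is at most $1/2$, with equality exactly for OWAs. An OWA has $w_j=W_{j-1}-W_j$. So IFS gives $w_1,w_n\ge1/n$, and P gives $w_j=1/n$ for all $j$. ∎

Fairness can also be built into the objective. Fix $\lambda_1\ge\dots\ge\lambda_n\ge0$ with sum one, and let
$$\Phi_x(y)=\sum_j\lambda_jd_j(y),$$
where $d_1(y)\ge\dots\ge d_n(y)$ are the agents' distances to $y$. This family contains the maximum cost, the mean of the $k$ largest costs, and the generalized Gini objectives. The next theorem turns the weights on costs into weights on locations.

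**Theorem 10.** *Let $\Lambda_j=\lambda_1+\dots+\lambda_j$, with $\Lambda_0=0$, and define*
$$V_j=\frac{\Lambda_{n-j}^2}{\Lambda_j^2+\Lambda_{n-j}^2},\qquad w_j=V_{j-1}-V_j .$$
*The OWA lottery $\mu^w$ is admissible and satisfies $\mathbb E\,\Phi_x(Y)\le\frac32\min_y\Phi_x(y)$ at every profile. If $A=\mathbb R$ and $\lambda_j=0$ for all $j>n/2$, no SP mechanism has a smaller ratio, and no deterministic SP mechanism has a ratio below $2$.*

*Proof.* The $V_j$ decrease weakly from $1$ to $0$, so Proposition 1 gives admissibility. Fix $x$, write $\Phi=\Phi_x$, and let $o$ be a minimizer. The function $\Phi$ is piecewise linear and 1-Lipschitz. Hence $\Phi(g(x))-\Phi(o)=\sigma(g(x)-o)$ for some $\sigma\in[-1,1]$.

Let $t$ be a point that is not a report and has $j$ reports below it. Put $u(t)=\Lambda_j$, $v(t)=\Lambda_{n-j}$, and $P(t)=\nu_x((t,\infty))=V_j$. Since $2uv\le u^2+v^2$,
$$uP\le v/2,\qquad v(1-P)\le u/2 .$$
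The agents below $t$ receive total objective weight at most $u$, and those above $t$ receive at most $v$. So $1-2v\le\Phi'\le2u-1$ almost everywhere. As $u,v\le1$, this implies
$$\Phi'+\sigma\le(1+\sigma)u,\qquad-\Phi'-\sigma\le(1-\sigma)v .$$
Because $g(x)$ is the mean of $\nu_x$,
$$\begin{aligned}2\bigl(\mathbb E\,\Phi(Y)-\Phi(o)\bigr)&=\mathbb E_{Z\sim\nu_x}\bigl[\Phi(Z)-\Phi(o)+\sigma(Z-o)\bigr]\\&=\int_o^\infty(\Phi'+\sigma)P\,dt+\int_{-\infty}^o(-\Phi'-\sigma)(1-P)\,dt\\&\le\frac{1+\sigma}2\int_o^\infty v\,dt+\frac{1-\sigma}2\int_{-\infty}^ou\,dt .\end{aligned}$$
The integral of $v$ equals $\sum_j\lambda_j(x_{(n+1-j)}-o)^+$, which is at most $\Phi(o)$. Symmetrically, the integral of $u$ is at most $\Phi(o)$. This proves the upper bound.

For the lower bounds, bind the agents into two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Under SP, a group at one location cannot gain, as one sees by changing its reports one at a time. We thus obtain an SP mechanism for two agents, and $\Phi$ becomes their maximum cost. For two agents on $\mathbb R$, every SP mechanism has maximum-cost ratio at least $3/2$, and every deterministic one has ratio at least $2$ [12]. ∎

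## 7 Discussions and Concluding Remarks

Among anonymous, monotone, invariant rules, order statistics can be followed always, and the other clipped OWAs can be followed half of the time. Every remaining rule must be followed less often. This answers the characterization question of [15], although with a different incentive property from the best-case condition suggested there.

Group-strategyproofness cannot be weakened to SP in the definition of the share. Let $c$ and $h$ be the midpoint and half-length of the range of reports, and let $p\in[1/2,1)$. On $\mathbb R$, select $c$ with probability $p$, and select each of $c\pm ph/(1-p)$ with probability $(1-p)/2$. The cost at $t$ is at least $p\max_j|t-x_j|$, with equality when $t$ is a report. This mechanism is therefore SP and unanimous, and it follows the midpoint rule with probability arbitrarily close to one. It does so by punishing everyone, which a coalition can undo.

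Our results rely on costs being expected distances. They classify rules of share at least $1/2$, and do not describe all admissible mechanisms. Several questions remain open. Does every rule have a positive share, and how small can the share be as $n$ grows? Without anonymity, do Choquet integrals take the place of OWAs? Finally, what is the best approximation ratio for an OWA objective that gives weight to more than half of the costs?
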